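# Stable Multi-Pulse Time-of-Flight Mass Spectrometry Below the Expander Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multi-pulse time-of-flight mass spectrometer observes a sparse spectrum through convolution with a binary firing sequence. Moore, Massimino, and Davenport showed that a Bernoulli sequence with length of order $k^3\log(n/k)$ gives a lossless expander, and hence stable recovery of $k$ peaks among $n$ bins. If the sequence is no longer than the spectrum and has more than a constant number of pulses, lossless expansion requires length of order $k^2$. We show that stable recovery does not. For every fixed $h$, we construct randomized sequences of length $k^{1+1/h+o(1)}$, with at least $k^{1/h}$ pulses, whose convolution matrices have $\ell_1$ distortion at most $2^h$ on all $k$-sparse signed vectors, for every $n$. The spectrum can then be recovered stably by linear programming. At bounded distortion, the pulse rate is optimal up to a factor $k^{o(1)}$. For long spectra and more than a constant number of pulses, we also prove that no fixed distortion allows length $k^{1+o(1)}$, and that the optimal length exponent drops from exactly $2$ to exactly $3/2$ as the distortion crosses $2$.

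## I. INTRODUCTION

In time-of-flight mass spectrometry (TOFMS), ions are launched by a pulse and identified by their arrival times. One pulse gives a noisy record, so many are needed. A *multi-pulse* instrument saves time by firing again while earlier ions are still in flight, and relies on sparsity to separate the overlapping records [1], [2].

Moore, Massimino, and Davenport [1] proved a guarantee that holds for all sparse spectra at once. For $k$ peaks among $n$ bins, they showed that Bernoulli pulsing at a rate of order $1/k$, continued for $m=\Omega(k^3\log(n/k))$ steps, gives a bipartite expander with high probability. Expansion close to the degree, called *lossless* expansion, implies the $\ell_1$ restricted isometry property (RIP-1) and stable recovery [3], [4].

This approach has a limit. A spectrum that resembles the firing sequence produces arrivals that coincide in pairs. As we explain in Section II, this prevents lossless expansion below length $k^2$ for long spectra. Shorter sequences must therefore tolerate many collisions, and the question is whether the colliding contributions can nearly all cancel.

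In this paper we design sequences for which they cannot. We fire at random within a prescribed algebraic set of time slots. After a lift to two dimensions, almost every collision is explained by the commutativity of addition, and collisions of this kind permit only limited cancellation. This gives RIP-1 and stable recovery at length $k^{1+\gamma}$ for every fixed $\gamma>0$, with constants depending on $\gamma$ and with pulse rate $k^{-1-o(1)}$.

We know of no earlier constant-distortion RIP-1 result for binary convolution with a growing number of pulses, subquadratic length, and arbitrary $n$. The near-optimal results for random convolutions in [5], [6] use dense, centered sequences and measure noise in $\ell_2$. The bounds for arbitrary sparse convolutions in [7] deteriorate as the sparsities grow. Recovery from weak expanders is studied in [8], using perturbed matrices without convolution structure. The closest analogue of our estimate is Enflo's inequality (see [9]), which bounds the $\ell_1$ norm of a product of bounded-degree polynomials from below, independently of the number of variables. In effect, our pulses imitate independent variables inside a short interval.

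The proof draws on several known ideas. The time slots come from the sets of Bose and Chowla [10]. The minimal-degree argument comes from the joints problem [11]–[13], and a related argument yields the expanders of [14]. Restricting polynomials to affine subspaces before a union bound is inspired by the input reduction of [15]. The new step is to use the roots of a gradient polynomial to label collisions consistently.

## II. A MATHEMATICAL MODEL OF STABLE MULTI-PULSE TOFMS

Let $a\in\{0,1\}^m$ be a firing sequence with pulse times $T\subset\{0,\dots,m-1\}$, and let $d=|T|\ge1$. For a spectrum $x\in\mathbb R_+^n$ we observe
$$y=Ax+\nu,\qquad Ax=a*x\in\mathbb R^{m+n-1}.$$
We say that $A$ satisfies *RIP-1 of order $k$ with distortion $D$* if
$$\frac dD\|x\|_1\le\|Ax\|_1\le d\|x\|_1\quad\text{for all $k$-sparse }x\in\mathbb R^n. \tag{1}$$
The upper bound always holds.

Signed vectors matter even though spectra are nonnegative. Suppose a decoder has $\ell_1$ error at most $D\|\nu\|_1/d$ for every $k$-sparse spectrum and every $\nu$. Write a signed $k$-sparse vector as $x=x^+-x^-$. On the input $Ax^-=Ax^+-Ax$, the decoder must return $x^-$, and its guarantee for $x^+$ then gives (1). So RIP-1 is necessary for such a guarantee (cf. [16]).

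As in [1], write $A\in\mathcal E(k,\epsilon)$ if $|S+T|\ge(1-\epsilon)d|S|$ for every set $S$ of at most $k$ columns. For $\epsilon<1/2$, this implies (1) with $D=1/(1-2\epsilon)$ [3].

Suppose that $A\in\mathcal E(k,\epsilon)$ with $\epsilon<1/2$, $n\ge\max\{m,k\}$, and $d>1/(1-2\epsilon)$. Since
$$|T+T|\le d(d+1)/2<(1-\epsilon)d^2,$$
we must have $d>k$. Taking $k$ consecutive columns gives $m+k-1\ge(1-\epsilon)dk$, and so
$$m>k(k-1)/2. \tag{2}$$
We call (2) the *expander barrier*.

Below, $v_S$ denotes the restriction of $v$ to $S$, and $\sigma_k(x)$ is the $\ell_1$ distance from $x$ to the $k$-sparse vectors. Logarithms are natural unless a base is shown.

## III. SENSING MATRIX AS AN $\ell_1$ EMBEDDING

We now show that about $k^{1/h}$ pulses, or any larger number, can be fired at a rate close to $1/k$ while keeping the distortion bounded. Put
$$D_1=1,\qquad D_2=2,\qquad D_h=2^h-1\quad(h\ge3).$$

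**Theorem 1.** *Fix an integer $h\ge1$ and $0<\delta\le4^{-h}$. There is a constant $C=C(h,\delta)$ such that, for all integers $k\ge1$ and $d_0\ge\max\{k^{1/h},C\}$, the random sequence of Section III-A has length*
$$m\le kd_0\exp\!\big(C\sqrt{\log d_0\,\log\log d_0}\big). \tag{3}$$
*With probability at least $1-1/d_0$, it has $d\ge d_0$ pulses and satisfies*
$$\frac d{D_h}\|v_S\|_1\le\min\big\{\|Av\|_1,\ C\sqrt{kd}\,\|Av\|_2\big\}+\delta d\|v\|_1 \tag{4}$$
*for all $n$, all $v\in\mathbb R^n$, and all $|S|\le k$. In particular, $A$ satisfies RIP-1 of order $k$ with distortion $(1/D_h-\delta)^{-1}\le2^h$.*

For large $k$, the choice $d_0=\lceil k^{1/h}\rceil$ gives $m\le k^{1+1/h+o(1)}$. Inequality (4) also yields recovery guarantees for two standard linear programs: nonnegative least absolute deviation [4] and the Dantzig selector [17].

**Corollary 1.** *Suppose that $A$ satisfies (4) with $\delta\le4^{-h}$, and let $y=Ax+\nu$.*

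*(a) If $x\ge0$ and $\hat x$ minimizes $\|Az-y\|_1$ over $z\ge0$, then*
$$\|\hat x-x\|_1\le4\sigma_k(x)+2^{h+3}\|\nu\|_1/d.$$

*(b) If $x$ is $k$-sparse, $\|A^T\nu\|_\infty\le\lambda$, and $\hat x$ minimizes $\|z\|_1$ subject to $\|A^T(Az-y)\|_\infty\le\lambda$, then*
$$\|\hat x-x\|_1\le32C^2D_h^2\,k\lambda/d.$$

### A. The firing sequence

Throughout this section, $d_0$ is sufficiently large in terms of $h$ and $\delta$. Define the constants
$$r=h+1,\qquad\eta=\delta/7,\qquad\rho=\eta/(200h),\qquad B=\lceil e^{h/\eta}\rceil,$$
and the parameters
$$K=\lceil2hB/\eta\rceil d_0^h,\qquad b=\Big\lceil\sqrt{\log d_0/\log\log d_0}\,\Big\rceil,\qquad w=\lceil rbK^{1/(hb)}\rceil.$$
Choose a prime $q\in[w\log^2d_0,\,2w\log^2d_0]$ and set $Q=q^{b+1}$. Since $\log q=b^{-1}\log d_0+O(\log\log d_0)$, we have
$$qd_0\le Q\le d_0\,e^{O(\sqrt{\log d_0\log\log d_0})},\qquad\rho^2q\ge w\log Q. \tag{5}$$

Let $\theta$ generate $\mathbb F_{Q^r}^*$. Following [10], define distinct integers $\tau(t)\in[0,Q^r-2]$ by
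$$\theta^{\tau(t)}=\theta+t,\qquad t\in\mathbb F_Q.$$

We next fold these times into a shorter interval. Put $m_0=\lceil2kQ^r/(\eta d_0^h)\rceil$, so that $m_0\ge qQ$. By the prime number theorem and (5), the interval $[m_0,2m_0]$ contains at least $m_0/(2\log m_0)\ge2hQ$ primes. Each nonzero difference $\tau(t)-\tau(u)$ is divisible by at most $h$ of them. Hence one such prime, which we take as $m$, divides this difference for at most $Q/2$ ordered pairs $t\ne u$. By (5), $m$ satisfies (3).

Let $\mathcal F$ consist of those $t$ for which the residue $\tau(t)\bmod m$ is shared with no other element. Then $|\mathcal F|\ge Q/2$. Form $\mathcal T$ by keeping each element of $\mathcal F$ independently with probability $\rho$, and fire at the times
$$T=\{\tau(t)\bmod m:\ t\in\mathcal T\}.$$
Thus $d=|\mathcal T|$.

### B. The effect of randomization

Let $\mathcal U\subset\mathbb F_Q[X]$ be the span of all products of at most $w$ factors from $X,X^q,\dots,X^{q^{b-1}}$, with repetition allowed. Its elements have degree at most $wQ/q^2<Q$. Since $w<q$, different products are different monomials, so $\dim\mathcal U=\binom{w+b}{b}$.

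Call $R(X,U)=\sum_{i=0}^hR_i(X)U^i$ *admissible* if it is nonzero and every $R_i$ lies in $\mathcal U$. Its set of fixed roots,
$$I(R)=\{u\in\mathcal T:\ R(X,u)\text{ is the zero polynomial}\},$$
has at most $h$ elements. Call $t\in\mathcal T$ *regular for $R$* if $t\notin I(R)$, the polynomial $R(t,U)$ is nonzero, and all its roots in $\mathcal T$ belong to $I(R)\cup\{t\}$.

**Lemma 1.** *With probability at least $1-1/d_0$, we have $d\ge\rho Q/4\ge d_0$, and every admissible $R$ has at least $(1-\eta)d$ regular elements.*

*Proof.* By the Chernoff bound, $d\ge\rho Q/4$ except with probability $e^{-\rho Q/16}$.

A *line* is a set $\Lambda=\{\alpha+\lambda\beta:\lambda\in\mathbb F_q\}\subset\mathbb F_Q$ with $\beta\ne0$. For a line $\Lambda$ and an admissible $R$, form the directed graph on $\mathbb F_Q$ with an arc $t\to u$ whenever
$$t\in\Lambda,\qquad u\ne t,\qquad R(t,U)\not\equiv0,\qquad R(t,u)=0.$$
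This graph has at most $hq$ arcs and does not depend on $\mathcal T$.

For $\lambda\in\mathbb F_q$ we have $(\alpha+\lambda\beta)^{q^j}=\alpha^{q^j}+\lambda\beta^{q^j}$. Hence each $R_i$ agrees on $\Lambda$ with a polynomial of degree at most $w$ in $\lambda$. The number of distinct graphs is therefore at most $Q^{2+(h+1)(w+1)}\le Q^{6hw}$.

Put $\mu=\lceil8h\rho^2q\rceil$. The probability that a given graph has $\mu$ vertex-disjoint arcs with all endpoints in $\mathcal T$ is at most
$$\binom{hq}{\mu}\rho^{2\mu}\le(e/8)^\mu\le e^{-\mu}\le Q^{-8hw},$$
by (5). So, except with probability $Q^{-2}$, no graph has such a family of arcs. The two failure probabilities sum to at most $1/d_0$. Assume that neither failure occurs.

Fix an admissible $R$. Let $\mathcal B$ be the set of $t\in\mathcal T$ for which $R(t,U)$ is nonzero and has a root in $\mathcal T\setminus(I(R)\cup\{t\})$. Choose one such root $u(t)$ for each $t\in\mathcal B$. A value $u$ is chosen at most $wQ/q^2$ times, because $R(X,u)$ is a nonzero element of $\mathcal U$.

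A uniformly random line contains a given $t$ with probability $q/Q$. Conditioned on this, it contains any other given point with probability $(q-1)/(Q-1)\le q/Q$. So for $t\in\mathcal B$, the conditional probability that it contains another $t'\in\mathcal B$ with $u(t')=u(t)$ is at most $w/q\le1/2$. Some line therefore contains at least $q|\mathcal B|/(2Q)$ elements of $\mathcal B$ with distinct values $u(t)$.

The corresponding arcs have distinct tails and distinct heads, so each meets at most two others. At least a third of them can be chosen vertex-disjoint. Hence $q|\mathcal B|/(6Q)\le\mu-1$, which gives $|\mathcal B|\le48h\rho^2Q$.

Every other irregular element lies in $I(R)$ or is a common root of the $R_i$. The number of irregular elements is thus at most
$$48h\rho^2Q+h+wQ/q^2\le50h\rho^2Q\le\eta d.\qquad\square$$

For the rest of this section, fix $\mathcal T$ as in Lemma 1. Since $d_0$ is large, we have $h\le\eta d$.

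### C. The structure of collisions

We first work in $\mathbb Z^2$, where the folding can be undone. Define
$$\tilde\tau(t)=\big(\tau(t)\bmod m,\ \lfloor\tau(t)/m\rfloor\big),\qquad\pi(s_1,s_2)=\theta^{s_1+ms_2}.$$
Then $\pi(s+\tilde\tau(t))=\pi(s)(\theta+t)$.

The collisions forced by commutativity have a simple form. If $s=o+\sum_{u\in I}\tilde\tau(u)$ and $t\notin I$, then $s+\tilde\tau(t)$ depends only on $o$ and $I\cup\{t\}$. The next lemma says that, once a few pulses are discarded for each $s$, every remaining collision has this form.

**Lemma 2.** *Let $S\subset\mathbb Z^2$ with $|S|\le K$. Each $s\in S$ can be assigned sets $I_s\subset\mathcal T$ and $\mathcal T_s\subset\mathcal T\setminus I_s$, with $|I_s|\le h-1$ and $|\mathcal T_s|\ge(1-\eta)d$, such that for all $s,s'\in S$, $t\in\mathcal T_s$, and $t'\in\mathcal T_{s'}$,*
$$s+\tilde\tau(t)=s'+\tilde\tau(t')\quad\Longrightarrow\quad I_s\cup\{t\}=I_{s'}\cup\{t'\}. \tag{6}$$

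*Proof.* We use induction on $|S|$, the empty case being trivial. Identify $\mathbb F_{Q^r}$ with $\mathbb F_Q^r$ by choosing a basis. Associate with $s$ the affine map
$$\gamma_s(X)=\pi(s)\theta+X\pi(s).$$
For $t\in\mathbb F_Q$ we have $\gamma_s(t)=\pi(s+\tilde\tau(t))\ne0$.

*Interpolation.* Let $\mathcal P\subset\mathbb F_Q[Z_1,\dots,Z_r]$ be the span of all products of at most $w$ factors $Z_i^{q^j}$, where $1\le i\le r$ and $0\le j<b$. If $P\in\mathcal P$, then $P\circ\gamma_s\in\mathcal U$. Also,
$$\frac{\dim\mathcal P}{\dim\mathcal U}=\frac{\binom{w+rb}{rb}}{\binom{w+b}{b}}=\prod_{i=b+1}^{rb}\frac{w+i}{i}>\Big(\frac w{rb}\Big)^{hb}\ge K.$$
So some nonzero $P\in\mathcal P$ satisfies $P\circ\gamma_s=0$ for every $s\in S$. Choose one of least total degree. It is not constant.

If all partial derivatives of $P$ were zero, no monomial of $P$ would contain a factor with $j=0$. Then $P=P_1^q$ for some $P_1\in\mathcal P$, contradicting minimality. So some partial derivative is nonzero.

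Only factors with $j=0$ have nonzero derivative. Hence each $\partial_iP$ is a combination of products of at most $w-1$ factors, and in particular lies in $\mathcal P$. By minimality, $(\partial_iP)\circ\gamma_s\ne0$ for some $i$ and some $s\in S$. This polynomial has degree less than $Q$, so
$$\nabla P(\gamma_s(t))\ne0\quad\text{for some }s\in S,\ t\in\mathbb F_Q. \tag{7}$$

*The gradient polynomial.* Let $\phi$ be the minimal polynomial of $-\theta$ over $\mathbb F_Q$, and write
$$\phi(U)=(U+\theta)\sum_{i=0}^hg_iU^i.$$
Comparing coefficients shows that $g_{h-i}$ is a polynomial in $\theta$ of degree exactly $i$ over $\mathbb F_Q$. So $g_0,\dots,g_h$ is a basis of $\mathbb F_{Q^r}$. For $z\in\mathbb F_{Q^r}$, define
$$G_z(U)=\sum_{i=0}^h\langle\nabla P(z),\,zg_i\rangle\,U^i\in\mathbb F_Q[U],$$
where $zg_i$ is the field product and $\langle\cdot,\cdot\rangle$ is the coordinate pairing.

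For $z\ne0$ the elements $zg_i$ form a basis, so $G_z=0$ exactly when $\nabla P(z)=0$. Moreover, if $z=\gamma_s(t)$ with $s\in S$, then $z\sum_ig_it^i=\phi(t)\pi(s)$. Consequently,
$$G_z(t)=\phi(t)\,(P\circ\gamma_s)'(t)=0. \tag{8}$$

*Labels.* The coordinates of $zg_i$ are linear in $z$. So each coefficient of $G_z$, viewed as a polynomial in $z$, lies in $\mathcal P$. Substituting $z=\gamma_s(X)$ gives a polynomial $R_s(X,U)$ that is either zero or admissible, and $R_s(t,U)=G_{\gamma_s(t)}(U)$.

By (7), the set $S_1=\{s\in S:R_s\ne0\}$ is nonempty. For $s\in S_1$, let $I_s=I(R_s)$ and let $\mathcal T_s$ be the set of regular elements for $R_s$. If $t\in\mathcal T_s$ and $z=\gamma_s(t)$, then regularity and (8) show that $G_z$ is nonzero and that its roots in $\mathcal T$ are exactly $I_s\cup\{t\}$. Since $\deg G_z\le h$, this gives $|I_s|\le h-1$. It also gives (6) for $s,s'\in S_1$, because both sets are then the root set of the same $G_z$.

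Label $S\setminus S_1$ by induction. If $s'\in S\setminus S_1$, then $G_{\gamma_{s'}(t')}=0$ for every $t'$. The hypothesis of (6) therefore cannot hold with $s\in S_1$ and $s'\notin S_1$. $\square$

We next bound the cancellation that these collisions allow. The following is a quantitative form of Gottlieb's rank theorem for inclusion matrices [18], in the spirit of [9]. We claim no novelty for it, and include a proof to fix the constants.

**Lemma 3.** *Let $j\ge0$ and $d\ge2j+1$. Let $x$ be a real vector indexed by the $j$-subsets of a $d$-set, and put $y_J=\sum_{I\subset J}x_I$ for $|J|=j+1$. Then*
$$\|y\|_1\ge\frac{d-j-1}{D_{j+1}}\|x\|_1.$$

*Proof.* Put $c_i=(-1)^i/\big((j+1)\binom ji\big)$ for $0\le i\le j$. For a $(2j+1)$-set $V$ and a $j$-set $I\subset V$,
$$x_I=\sum_{J\subset V}c_{|I\setminus J|}\,y_J.$$
Indeed, the coefficient of $x_I$ on the right is $(j+1)c_0=1$. If $I'\subset V$ and $|I\setminus I'|=i\ge1$, the coefficient of $x_{I'}$ is $ic_{i-1}+(j+1-i)c_i=0$.

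For each $J\subset V$, there are $\binom ji\binom{j+1}{i+1}$ sets $I\subset V$ with $|I\setminus J|=i$. Therefore
$$\sum_{I\subset V}|x_I|\le\frac{2^{j+1}-1}{j+1}\sum_{J\subset V}|y_J|.$$
Summing over $V$ and using $\binom{d-j}{j+1}=\frac{d-j}{j+1}\binom{d-j-1}{j}$ gives $(d-j)\|x\|_1\le(2^{j+1}-1)\|y\|_1$. This proves the lemma for $j\ne1$.

For $j=1$, use
$$|\alpha+\beta|\ge\tfrac12(|\alpha|+|\beta|)+\operatorname{sgn}(\alpha\beta)\min\{|\alpha|,|\beta|\}.$$
The last term equals $\int_0^\infty\psi_\lambda(\alpha)\psi_\lambda(\beta)\,d\lambda$, where $\psi_\lambda(\alpha)=\operatorname{sgn}(\alpha)\mathbf 1\{|\alpha|>\lambda\}$. Its sum over all $d^2$ pairs $(x_t,x_u)$ is thus an integral of squares. Summing the inequality over these pairs gives $2\|y\|_1+2\|x\|_1\ge d\|x\|_1$. $\square$

### D. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* It remains to prove (4). Let $\tilde a$ be the indicator of $\tilde\tau(\mathcal T)\subset\mathbb Z^2$.

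*Step 1: sparse vectors on $\mathbb Z^2$.* Let $x$ be supported on a set $S$ with $|S|\le K$, and apply Lemma 2. Call $(s,t)$ *retained* if $t\in\mathcal T_s$. Put $o_s=s-\sum_{u\in I_s}\tilde\tau(u)$, so that $s$ is determined by $(o_s,I_s)$.

Define a vector $Wx$, indexed by pairs $(o,J)$, by adding $x_s$ to coordinate $(o_s,I_s\cup\{t\})$ for every $s\in S$ and every $t\in\mathcal T\setminus I_s$. Apply Lemma 3 separately for each value of $(o_s,|I_s|)$. This gives
$$\|Wx\|_1\ge(d-h)\|x\|_1/D_h.$$

Two retained pairs contribute to the same coordinate of $\tilde a*x$ if and only if they contribute to the same coordinate of $Wx$. This follows from (6) and the identity
$$s+\tilde\tau(t)=o_s+\sum_{u\in I_s\cup\{t\}}\tilde\tau(u).$$
So the two vectors have equal $\ell_1$ norms once the contributions of all other pairs are deleted. The deletion changes each norm by at most $\eta d\|x\|_1$. Since $h\le\eta d$, we obtain
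$$\|\tilde a*x\|_1\ge(1/D_h-3\eta)\,d\|x\|_1. \tag{9}$$

We also note that each point of $\mathbb Z^2$ receives at most $h$ retained pairs. By (6), their values of $t$ are distinct elements of one set of size at most $h$.

*Step 2: arbitrary vectors on $\mathbb Z^2$.* Put $k'=2d_0^h$. Let $x$ be finitely supported, with sorted magnitudes $x_1^*\ge x_2^*\ge\cdots$. Since $\sum_{\ell=k'}^{Bk'-1}1/\ell\ge\log B\ge h/\eta$, there is an integer $\ell\in[k',Bk')$ with
$$h\ell\,x_{\ell+1}^*\le\eta\|x\|_1.$$
Let $H$ index the $\ell$ largest magnitudes, and let $Y=H+\tilde\tau(\mathcal T)$, so that $|Y|\le\ell d$. Write $c(s)=|(s+\tilde\tau(\mathcal T))\cap Y|$.

By the last observation in Step 1, every $S'\subset\mathbb Z^2$ with $|S'|\le K$ satisfies
$$\sum_{s\in S'}\big(c(s)-\eta d\big)\le h\ell d. \tag{10}$$
Since $\eta K\ge hBk'>h\ell$, fewer than $K$ points have $c(s)>2\eta d$. Applying (10) to those points gives
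$$\|(\tilde a*x_{H^c})_Y\|_1\le\sum_{s\notin H}c(s)|x_s|\le2\eta d\|x\|_1+h\ell d\,x^*_{\ell+1}\le3\eta d\|x\|_1.$$
The vector $\tilde a*x_H$ is supported on $Y$, and $|H|\le K$. Hence (9) yields
$$\frac d{D_h}\|x_H\|_1\le\|(\tilde a*x)_Y\|_1+6\eta d\|x\|_1. \tag{11}$$

*Step 3: return to one dimension.* Let $v\in\mathbb R^n$ and $|S|\le k$. Put $L=\lceil d_0^h/k\rceil$, so that $d_0^h\le kL\le k'$. Apply Step 2 to $x=v\otimes\mathbf 1_L$, which equals $v_s$ at $(s,i)$ for $1\le i\le L$ and vanishes elsewhere. Then $\|x\|_1=L\|v\|_1$ and $\|x_H\|_1\ge L\|v_S\|_1$.

The second coordinate of each $\tilde\tau(t)$ is at most $Q^r/m\le\eta L/2$. Replacing it by zero changes the corresponding translate of $x$ by at most $\eta L\|v\|_1$ in $\ell_1$. Therefore
$$\|\tilde a*x-(Av)\otimes\mathbf 1_L\|_1\le\eta dL\|v\|_1.$$
Since $|Y|\le2BkLd$, the Cauchy–Schwarz inequality gives
$$\big\|((Av)\otimes\mathbf 1_L)_Y\big\|_1\le L\min\big\{\|Av\|_1,\ \sqrt{2Bkd}\,\|Av\|_2\big\}.$$
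Substituting into (11) and dividing by $L$ proves (4), because $7\eta=\delta$. $\square$

*Proof of Corollary 1.* Put $v=\hat x-x$, and let $S$ index the $k$ largest magnitudes of $x$. Note that $D_h\delta\le1/4$.

(a) Every column of $A$ sums to $d$, so $|\sum_iv_i|\le\|Av\|_1/d$. Since $\hat x\ge0$, the negative part of $v$ has $\ell_1$ norm at most $\|v_S\|_1+\sigma_k(x)$. By (4),
$$\|v\|_1\le\frac{\|Av\|_1}{d}+2\|v_S\|_1+2\sigma_k(x)\le\frac{1+2D_h}{d}\|Av\|_1+\tfrac12\|v\|_1+2\sigma_k(x).$$
Now use $\|Av\|_1\le2\|\nu\|_1$ and $1+2D_h\le2^{h+1}$.

(b) Since $x$ is feasible, $\|\hat x\|_1\le\|x\|_1$, and so $\|v\|_1\le2\|v_S\|_1$. Then (4) gives $\|v\|_1\le4CD_h\sqrt{k/d}\,\|Av\|_2$. Combine this with $\|Av\|_2^2\le\|A^TAv\|_\infty\|v\|_1\le2\lambda\|v\|_1$. $\square$

## IV. LOWER BOUNDS

We now give limits that apply to every firing sequence. A single pulse has distortion $1$ at any sparsity, so a superlinear bound on the length must exclude sequences with very few pulses. Part (a) below is a standard random-sign argument. The other parts use test vectors built from the firing sequence itself.

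**Theorem 2.** *Suppose that $A$ satisfies RIP-1 of order $k\le n$ with distortion $D$.*

*(a) We have $m+k>kd/D^2$.*

*(b) If $n\ge2D^2m$ and $d\ge2D^2$, then $d>k^{1/(2D^2)}$.*

*(c) If $n\ge m$, $D<2$, and $d^2>D/(2-D)$, then $d>k$.*

*(d) If $n\ge2m$, $D\le2.1$, and $d\ge1000$, then $d>\sqrt k$.*

*Proof.* (a) Put independent random signs on the first $k$ coordinates of $x$. Then $Ax$ is supported on $m+k-1$ coordinates and $\mathbb E\|Ax\|_2^2=kd$. Hence $kd/D\le\mathbb E\|Ax\|_1\le\sqrt{(m+k-1)kd}$.

For the remaining parts, identify vectors with polynomials, so that $Ax=fx$ with $f=\sum_{t\in T}z^t$.

(b) Inequality (1) extends to complex vectors, by applying it to $\operatorname{Re}(e^{i\alpha}x)$ and averaging over $\alpha$. Put $j=\lfloor2D^2\rfloor$, and suppose that $d^j\le k$. By Parseval's identity, there is an $\omega$ with $|\omega|=1$ and $|f(\omega)|^2\le d$.

Take $x(z)=f(\omega z)^j$. It has at most $d^j$ terms and degree less than $n$. All contributions to a given coefficient have the same phase, so $\|x\|_1=d^j$. By symmetry in the indices,
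$$fx=\sum_{t_0,\dots,t_j\in T}\Big(\frac1{j+1}\sum_{i=0}^j\omega^{-t_i}\Big)(\omega z)^{t_0+\dots+t_j}.$$
For independent uniform $t_i\in T$, the average in parentheses has mean squared modulus at most $1/(j+1)+1/d<1/D^2$. So $\|fx\|_1<d^{j+1}/D$, contradicting (1).

(c) Write $f=f_1+f_2$, where the two parts have $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$ terms. If $d\le k$, take $x=f_1-f_2$. Then $\|x\|_1=d$ and $\|fx\|_1=\|f_1^2-f_2^2\|_1\le(d^2+1)/2$. By (1), $d^2\le D/(2-D)$, a contradiction.

(d) Suppose that $d^2\le k$. Group the two-element subsets of $T$ by their sums. Pairs in the same group are disjoint. Let $\beta$ be the fraction of pairs that lie in groups of size at least two.

First take $x=\sum_{t\in T}\xi_tz^t$ with independent random signs $\xi_t$. A group of $i$ pairs contributes a sum of $2i$ independent signs to $fx$. Its mean absolute value is $1$, $3/2$, and $15/8$ for $i=1,2,3$. By the triangle inequality, it is at most $3i/4$ for all $i\ge2$. Including the $d$ diagonal terms, we get
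$$\frac1{2.1}\le\frac{\mathbb E\|fx\|_1}{d^2}\le\frac12-\frac\beta8+\frac1d.$$
Thus $\beta\le1/5$.

Now take $x=f_1^2-f_1f_2+f_2^2$, with $f_1,f_2$ as in (c). Each pair contributes $2$ or $-1$ to one coefficient, and these contributions have total magnitude at least $3d^2/4-d$. Discarding the groups of size at least two and allowing for the $d$ diagonal terms gives
$$\|x\|_1\ge(3/4-\beta)d^2-2d\ge0.548\,d^2.$$
On the other hand, $\|fx\|_1=\|f_1^3+f_2^3\|_1\le(d^3+3d)/4$. Hence $\|fx\|_1<0.46\,d\|x\|_1$, contradicting (1). $\square$

## V. DISCUSSION

Fix $D$, and let $m^*(k,D)$ be the shortest length of a sequence that satisfies (1) for every $n$ and has at least $d_1(D)$ pulses, where $d_1(D)$ is a sufficiently large constant. As $k\to\infty$, Theorems 1 and 2 give the following.

| Distortion | Shortest length $m^*(k,D)$ |
|---|---|
| $1<D<2$ | $k^{2+o(1)}$ |
| $2<D\le2.1$ | $k^{3/2+o(1)}$ |
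| any fixed $D\ge2$ | between $k^{1+1/(2D^2)-o(1)}$ and $k^{1+1/\lfloor\log_2D\rfloor+o(1)}$ |

The quadratic barrier thus persists for every distortion below $2$ and falls immediately above it. Every length exponent greater than $1$ is attainable at some fixed distortion, and the exponent $1$ is not.

The acceleration by $n/k$ suggested in [1] is also nearly attainable with all pulses fired within a single flight time. Suppose that $k\le n^{1-\gamma}$ for a fixed $\gamma>0$, and take $h>1/\gamma$. Theorem 1 then places $d\ge(n/k)^{1-o(1)}$ pulses in a sequence of length $m\le n$. By (2), lossless expansion cannot do this once $k$ is much larger than $\sqrt n$. Under independent Gaussian noise of variance $\sigma^2$, Corollary 1(b) applies with $\lambda=2\sigma\sqrt{d\log n}$, with probability at least $1-1/n$. It gives $\ell_1$ error per peak of $O_\gamma(\sigma\sqrt{\log n/d})$. This is the same dependence on $d$ as averaging $d$ separate scans.

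Our results leave three gaps. The pulse rate falls short of $1/k$ by the subpolynomial factor in (3). For large $D$, the upper and lower length exponents do not match. We also do not know whether ordinary Bernoulli pulsing achieves the same lengths, since our proof uses the algebraic time slots. Finally, the constants in the construction are very large, so it establishes asymptotic limits and is not proposed as a practical instrument setting.
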